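# Strong axonal delay selects centre–surround receptive fields in Linsker's network above a sharp ratio of delays

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hebbian plasticity, axonal propagation delay, spatial opponent cells, nonlinear stability

## Abstract

In Linsker's Hebbian network, centre–surround receptive fields compete with asymmetric ones and prevail only when homeostasis biases the mean synaptic weight. Davey, Grayden and Burkitt added distance-dependent axonal delay to this network and calculated the on-centre size, taking the shape of the receptive field as given. We determine the shape for the continuum form of their learning equation. We assume symmetric weight bounds, homeostasis that holds the mean weight away from the bounds, and radial delays that are sufficiently long relative to the postsynaptic potential. A receptive field is called stable if it locally maximises the Lyapunov function of learning.

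When the ratio of inter-laminar to radial delay exceeds an explicit critical value, we prove that there are exactly two stable receptive fields: one ON-centre cell and one OFF-centre cell. No symmetry or regularity of the weights is assumed. The result includes cells with balanced excitation and inhibition, for which the centre–surround shape is unstable without delay. The critical ratio is sharp: below it, stable cells with three concentric zones exist for an interval of mean weights. It is always less than $1/\sqrt2$, and equals $1/\sqrt5$ for Linsker's connection radii.

## 1 Introduction

Linsker (1986) showed by simulation that a layered network driven only by noise can develop spatial opponent cells. The learning equation is linear until the weights reach their bounds. However, the mature receptive field is saturated, so deciding its shape is a nonlinear problem.

MacKay and Miller (1990) studied the eigenfunctions of the linear equation. They found that under strong homeostasis a bi-lobed mode grows faster than the centre–surround mode, and they estimated the bias in the mean weight that a centre–surround cell needs in order to emerge. Wimbauer et al. (1998) and Davey et al. (2018b) developed the eigenfunction analysis further. Feng et al. (1995) gave rigorous conditions for a prescribed saturated pattern to be an attractor of a finite network. All of this work treats propagation delay as uniform.

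Davey et al. (2018a) removed that assumption. They derived a learning equation in which the covariance of two inputs decays with the difference between their arrival times, and identified the ratio of inter-laminar to radial delay as the main parameter. Because this decay is circularly symmetric, they expected the shape of the receptive field to be unaffected. They therefore calculated the on-centre size for a cell assumed to be centre–surround. To our knowledge, the stable shapes of their equation have not been determined.

In this paper we show that delay can decide the shape. A circular boundary between excitation and inhibition separates synapses whose spikes already arrive at different times, so it sacrifices less covariance than a boundary running outwards from the centre. We prove that, for sufficiently strong delay and a delay ratio above a critical value, this leaves the two centre–surround cells as the only stable receptive fields. The statement holds for symmetric weight bounds and for any target mean weight bounded away from those bounds. Below the critical ratio it fails, because a stable three-zone cell appears.

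The proof views the Lyapunov function as a nonlocal perimeter. Comparing a set with its union and intersection with a slightly displaced copy is a device of Savin and Valdinoci (2013) and Cinti et al. (2019). We also use a Pohozaev-type identity, and a comparison with touching discs in the manner of the sliding method (Berestycki and Nirenberg, 1991). The difficulties specific to this network are the homeostatic constraint, the singular role of the arbor centre, and the weakness of the forces between concentric rings.

## 2 Methods

### 2.1 Specification of the network

We consider the synapses from layer $B$ onto one cell of layer $C$, in the notation of Davey et al. (2018a). Lengths are measured in units of the connection radius $\sigma^{BC}$. Synapses are distributed over the plane according to the probability measure $\mu$ with density $\pi^{-1}e^{-|x|^2}$. Without delay, their normalised covariance is
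$$G(x,y)=e^{-\beta|x-y|^2},\qquad \beta=\frac{(\sigma^{BC})^2}{2(\sigma^{AB})^2}.$$

A spike from $x$ arrives after a time $\Delta(x)=(\tau_l^2+\tau_r^2|x|^2)^{1/2}$, where $\tau_l$ is the inter-laminar delay and $\tau_r$ is the radial delay. The inputs have been filtered by the postsynaptic potential (PSP) and by the dispersion of delays in the preceding layer. Let $\tau$ and $\vartheta\tau$, with $0<\vartheta\le1$, be the longer and shorter of these two time constants. Up to a constant factor, the covariance derived by Davey et al. (2018a) is
$$Q(x,y)=G(x,y)\,\kappa\Big(\frac{\Delta(x)-\Delta(y)}{\tau}\Big),\qquad \kappa(z)=\frac{e^{-|z|}-\vartheta e^{-|z|/\vartheta}}{2(1-\vartheta^2)},\tag{1}$$
with $\kappa$ defined by continuity at $\vartheta=1$. We describe the delay by the two parameters
$$d=\frac{\tau_l}{\tau_r},\qquad \varepsilon=\frac{2\tau\tau_l}{\tau_r^2}.$$
Strong delay means that $\varepsilon$ is small.

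### 2.2 Learning equation

The weights take values in $[-1,1]$. Writing $\bar w=\int w\,d\mu$, they evolve by
$$\dot w(x)=k_1+k_2\bar w+\int Q(x,y)w(y)\,d\mu(y),\tag{2}$$
with any motion beyond the bounds suppressed. Constant factors have been absorbed into $k_1$, $k_2$ and the unit of time. Eq. (2) is projected gradient ascent on the Lyapunov function
$$H(w)=k_1\bar w+\tfrac12k_2\bar w^2+\tfrac12\iint Q(x,y)w(x)w(y)\,d\mu(x)\,d\mu(y).$$

We call $w$ **stable** if it is a local maximum of $H$ in $L^1(\mu)$, and we identify weights that agree almost everywhere. Since learning never decreases $H$, a state is stable whenever all nearby initial weights converge to it or to its rotations.

The target mean weight is $w_0=-k_1/k_2$. For a fixed $\delta\in(0,1)$, we assume
$$k_2\le-\delta,\qquad |w_0|\le1-\delta.\tag{3}$$

### 2.3 Arrival-time coordinates

Label a synapse by its angle $\theta$ and its arrival time $z=(\Delta-\tau_l)/\tau\ge0$. Put $t=\varepsilon z$, so that
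$$u:=|x|^2=t+\frac{t^2}{4d^2}.$$
We write $x=(z,\theta)$, $y=(z',\theta')$ and $t'=\varepsilon z'$. Area refers to $dx=dz\,d\theta/2\pi$. Then
$$d\mu=\varepsilon p\,dx,\qquad p(t)=\Big(1+\frac{t}{2d^2}\Big)e^{-u}.$$
Define $K=Q(x,y)p(t)p(t')$ and
$$\langle f,g\rangle=\iint Kf(x)g(y)\,dx\,dy,\qquad M(f)=\int fp\,dx,\qquad \|f\|=\int|f|p\,dx.$$

For a given $w$, the right side of Eq. (2) is $\varepsilon(h-\lambda)$, where
$$h(x)=\int Q(x,y)w(y)p(t')\,dy,\qquad \varepsilon\lambda=|k_2|(\bar w-w_0).\tag{4}$$
The function $h$ is $C^2$ on the plane, is bounded uniformly in $\varepsilon$, and vanishes at infinity. Set $L(v)=\frac12\langle v,v\rangle-\lambda M(v)$ and
$$D(f)=L(w)-L(w+f)=-\int(h-\lambda)fp\,dx-\tfrac12\langle f,f\rangle .$$
Then $D(f+g)=D(f)+D(g)-\langle f,g\rangle$, and
$$H(w)-H(w+f)=\varepsilon^2\big[D(f)+\tfrac12|k_2|M(f)^2\big].\tag{5}$$
Stability means that Eq. (5) is non-negative whenever $|w+f|\le1$ and $\|f\|$ is small.

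The angular averages of $G$ and $K$ are
$$\bar G=e^{-\beta(|x|^2+|y|^2)}I_0(2\beta|x||y|),\qquad \bar K=\kappa(z-z')W(t,t').$$
Here $I_n$ is the modified Bessel function, $W=p(t)F$ and $F(t,t')=\bar G\,p(t')$. Both $F$ and $W$ are entire functions of $(t,t')$. Using $I_0'=I_1$, differentiation gives
$$\Gamma(t):=-\partial_2F(t,t)=\frac{e^{-u}\,\bar G(t,t)}{d^2}\Big[(d^2+u)\Theta(u)-\tfrac12\Big],\qquad \Theta(u)=1+\beta\Big(1-\frac{I_1(2\beta u)}{I_0(2\beta u)}\Big).\tag{6}$$

Finally, consider the ON-centre cell whose boundary is at arrival time $z$. The value of its function $h$ on that boundary is
$$\Lambda(z)=\int_0^\infty \operatorname{sgn}(z-z')\,\kappa(z-z')F(t,t')\,dz'.$$

Positive constants $c$ and $C$ depend only on $\beta$, $d$, $\delta$ and on fixed intervals and cut-off functions in the variable $t$. The symbols $O$ and $o$ are uniform in $\vartheta$, $k_1$, $k_2$ and $w$ as $\varepsilon\to0$. Limits in the size $s$ of a perturbation are taken with everything else fixed. We abbreviate
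$$\kappa_0=\kappa(0),\qquad \ell=1+|z-z'|,\qquad \mathcal S=\partial_z+\partial_{z'}.$$
The following estimates are derived in Appendix A.

**Lemma 1.**

(a) The function $\kappa$ is $C^2$, with $\int\kappa=1$, $\frac14\le\kappa_0\le\frac12$, $\int|\kappa''|\le2$ and $|z\kappa''|\le C(1+|z|)\kappa$. For $z,z'\ge0$,
$$\frac z{1+z}\le-\frac{\kappa'(z)}{\kappa(z)}\le1,\qquad \kappa(z+z')\le4\kappa(z)\kappa(z').$$

(b) Derivatives of $F$ up to order three are $O(e^{-t'/2})$, and those of $W$ are $O(e^{-(t+t')/2})$.

(c) $-\mathcal S\bar K=\varepsilon\kappa(z-z')\big[2p(t)\Gamma(t)+O(|t-t'|e^{-t/2})\big]$.

(d) $\Lambda(z)\le C\varepsilon e^{-t/2}$ for all $z$. For bounded $t$, with $c_\kappa=\int|z|\kappa\in[1,\frac32]$,
$$\Lambda(z)=c_\kappa\varepsilon\,\Gamma(t)+O(\varepsilon^2+\kappa(z)),\qquad \Lambda'(z)=c_\kappa\varepsilon^2\Gamma'(t)+O(\varepsilon^3+\kappa(z)).$$

## 3 Results

### 3.1 Stable receptive fields with propagation delay

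Define the critical delay ratio by
$$d_c(\beta)^2=\max_{u\ge0}\Big[\frac1{2\Theta(u)}-u\Big].\tag{7}$$
By Eq. (6), $\Gamma$ is positive everywhere if $d>d_c$, and is negative somewhere if $d<d_c$. We always have $0<d_c<1/\sqrt2$. For $\beta\le2$ we have $d_c^2=1/(2+2\beta)$ (Appendix A), so Linsker's value $\beta=3/2$ gives $d_c=1/\sqrt5$.

**Theorem.** Fix $\beta>0$, $d>0$ and $\delta\in(0,1)$.

(a) Suppose $d>d_c(\beta)$. There is $\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$, all $\vartheta\in(0,1]$ and all $k_1,k_2$ satisfying Eq. (3), Eq. (2) has exactly two stable receptive fields:
$$w^{\rm on}(x)=\operatorname{sgn}(r_{\rm on}-|x|),\qquad w^{\rm off}(x)=-\operatorname{sgn}(r_{\rm off}-|x|).$$
Their radii satisfy
$$r_{\rm on}^2=\log\frac2{1-w_0}+O(\varepsilon^2),\qquad r_{\rm off}^2=\log\frac2{1+w_0}+O(\varepsilon^2).$$

(b) Suppose $d<d_c(\beta)$. There are a non-empty open interval $\mathcal I\subset(-1,1)$ and $\varepsilon_0>0$ with the following property. For all $\varepsilon<\varepsilon_0$, $\vartheta\in(0,1]$, $k_2\le-\delta$ and $w_0\in\mathcal I$, there is a stable receptive field that equals $+1$ on an annulus $0<r_1<|x|<r_2<\infty$ and $-1$ elsewhere.

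At each of the states above, $H$ falls off at least quadratically in $L^1(\mu)$. Trajectories that start nearby therefore remain nearby.

Part (a) has a consequence for networks with finitely many synapses. Let $H_N$ be $H$ with $\mu$ replaced by the empirical measure of $N$ synapse positions $x_i$.

**Corollary.** Fix parameters as in part (a), and fix $\eta>0$. Suppose the empirical measures converge weakly to $\mu$. Let $w^N\in[-1,1]^N$ be weights for which $H_N$ cannot be increased by any change of mean absolute size at most $\eta$ that respects the bounds. Then
$$\min_{v\in\{w^{\rm on},\,w^{\rm off}\}}\ \frac1N\sum_i|w_i^N-v(x_i)|\longrightarrow0.$$

The conclusion of part (a) is caused by the delay. The following comparison, proved in Appendix C, agrees with the estimates of MacKay and Miller (1990).

**Proposition.** Without delay, that is, for $Q=\kappa_0G$, no centre–surround cell of radius $R\le\sqrt3/2$ is stable, whatever the values of $\beta$, $k_1$ and $k_2$. In particular, if $k_2\le-10$, then ON-centre and OFF-centre cells are never both stable, and neither is stable when $k_1=0$.

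Sections 3.2–3.6 show that a stable state must be centre–surround. In those sections $w$ is stable, Eq. (3) holds, $d>d_c$ and $\varepsilon$ is small. We freely use the symmetry $(w,k_1)\mapsto(-w,-k_1)$. Section 3.7 constructs the stable states, and Section 3.8 proves the Corollary.

### 3.2 Saturation of the weights

Write $\Omega_\pm=\{w=\pm1\}$, and define
$$z_-=\operatorname*{ess\,inf}_{\Omega_-}z,\qquad z_+=\operatorname*{ess\,sup}_{\Omega_+}z.$$

**Lemma 2.**

(a) Almost everywhere $|w|=1$, and $w=\operatorname{sgn}(h-\lambda)$ where $h\ne\lambda$.

(b) $|\lambda|\le C\varepsilon$ and $|\bar w-w_0|\le C\varepsilon^2$. If $\lambda>0$, then $z_+<\infty$ and $\lambda\le\Lambda(z_+)$.

(c) For each $T$ there are $c,C_1>0$ such that, if $h(x)=\lambda$ and $t\le T$, both $\Omega_+$ and $\Omega_-$ have area at least $c$ within $\{|z'-z|\le C_1\}$.

*Proof.* (a) The linear term in Eq. (5) gives the sign condition. Both $\kappa$ and the Gaussian have strictly positive Fourier transforms. Writing $\kappa$ as a Fourier integral therefore shows that $\langle f,f\rangle>0$ for bounded $f\ne0$.

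Suppose $|w|$ were bounded away from 1 on a set of positive measure. Choose a bounded $f\ne0$ supported there with $M(f)=0$. Then $D(sf)+D(-sf)=-s^2\langle f,f\rangle<0$, which contradicts stability.

(b) If $\lambda>\sup|h|$, then $w\equiv-1$, and Eq. (4) gives $\lambda<0$. By this contradiction and its mirror image, $|\lambda|\le C$. Hence $\bar w=w_0+O(\varepsilon)$, and both $\Omega_\pm$ have positive measure.

If $\lambda>0$, then $z_+<\infty$ because $h$ vanishes at infinity. The circle $z=z_+$ contains a point at which $h\ge\lambda$. Since $Q>0$ and $w\le\operatorname{sgn}(z_+-z)$, we obtain $\lambda\le\Lambda(z_+)\le C\varepsilon$. The case $\lambda<0$ is symmetric. Eq. (4) now gives the bound on $\bar w$.

(c) We have $\int Q(x,y)p(t')\,dy\ge c$, while $h(x)=O(\varepsilon)$. Each of $\Omega_\pm$ therefore contributes at least $c/3$ to this integral. For large $C_1$, the region $|z'-z|>C_1$ contributes less than $c/6$. ∎

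We choose a representative of $w$ for which part (a) holds everywhere. By part (b), $\mu(\Omega_\pm)\ge\delta/4$. Fix $t_0,T_0>0$ so that the band
$$\mathcal B=\{4t_0\le t\le T_0\}$$
has $\mu(\mathcal B)\ge1-\delta/8$. Each of $\Omega_\pm$ then has area at least $c/\varepsilon$ in $\mathcal B$.

A circle $\{z=\text{const}\}$ is called *mixed* if it meets both $\Omega_\pm$ in positive measure. Let $Z$ be the set of values of $z$ whose circles are mixed. Every mixed circle contains a zero of $h-\lambda$.

With $[w]=|w(x)-w(y)|$, we measure the amount of boundary by
$$P_T=\iint_{t\le T}[w]\,\ell^2\kappa(z-z')\,dx\,dy.$$
Trivially $P_T\le C/\varepsilon$.

### 3.3 Deformations of the receptive field

Fix $\chi\in C_c^\infty(0,T)$. Let $\Phi_s$ be the flow of $\chi(t)\partial_z$ (a *shift*) or of $\chi(t)\partial_\theta$ (a *twist*), and put $v_s=v\circ\Phi_{-s}$. Denote by $K_s$ and $p_s$ the pull-backs of $K$ and $p$ under $\Phi_s$, including Jacobians. Dots denote $s$-derivatives at $s=0$. For $j=1,2$,
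$$\big|\partial_s^jK_s\big|_{s=0}\le C\varepsilon^j\ell^j\kappa(z-z')p(t)p(t'),\qquad \big|\partial_s^jp_s\big|_{s=0}\le C\varepsilon^jp.\tag{8}$$
The first derivative bound is needed only where $\min(t,t')\le T$, since $K_s=K$ elsewhere.

To see Eq. (8), note that a shift is a fixed smooth flow in $t$, run for time $\varepsilon s$. Each derivative of the factors other than $\kappa$ therefore yields a factor $\varepsilon$. The $j$th derivative of the argument of $\kappa$ is $O(\varepsilon^j|z-z'|)$, and Lemma 1(a) applies. A twist changes only the angle difference, by $s(\chi(t)-\chi(t'))=O(\varepsilon s|z-z'|)$.

Since $w(x)w(y)=1-[w]$, changing variables gives
$$D(w_s-w)=\tfrac12\iint[w](K_s-K)\,dx\,dy+\lambda\int w\,(p_s-p)\,dx.\tag{9}$$
This is a $C^2$ function of $s$. By Eq. (5) it is bounded below by $-O(s^2)$, so its first derivative vanishes at zero. Eq. (8) then gives, for small $s$,
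$$D(w_s-w)\le C\varepsilon^2(1+P_T)s^2\le C\varepsilon s^2.\tag{10}$$

Write $f=w_s-w=f^+-f^-$. Both $w+f^+$ and $w-f^-$ take only the values $\pm1$, and
$$D(f^+)+D(-f^-)=D(f)-\langle f^+,f^-\rangle.\tag{11}$$

For a twist, $f^+$ and $f^-$ have equal integrals on every circle, and they vanish on circles that are not mixed. Let $n$ be the number of intervals $[j,j+1)$, $j\in\mathbb N$, that contain a point of $Z$ with $t\le T$. We have $Q\ge c$ on each such interval, so the Cauchy–Schwarz inequality gives
$$\langle f^+,f^-\rangle\ge\frac cn\,M(f^+)^2.\tag{12}$$

We also use the lower semicontinuity of total variation in the following form. If a $\pm1$-valued function $v$ on an interval or circle is not almost everywhere constant, then
$$\liminf_{s\downarrow0}\frac1s\int|v(\cdot+s)-v|\ge2.\tag{13}$$

The next lemma shows that the mean weight can be adjusted at little cost, far from the centre. Put
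$$\mathcal E=\varepsilon^2(1+P_{T_0+1}),$$
so that $\mathcal E\le C\varepsilon$.

**Lemma 3.** There is a sequence of non-zero perturbations $g_j$, all of one sign and supported in $\{t\ge3t_0\}$, such that $|w+g_j|=1$, $\|g_j\|\to0$ and $D(g_j)\le C\mathcal E\,M(g_j)^2$.

*Proof.* Take $\chi\in C_c^\infty(3t_0,T_0+1)$ with $\chi=1$ on $[4t_0,T_0]$. If the mixed circles in $\mathcal B$ have $z$-measure at least 1, use the twist. Otherwise $\mathcal B$ contains a positive measure of unmixed circles of each sign. Then $w$ is non-constant in $\mathcal B$ on almost every ray, and we use the shift.

In either case, Eq. (13) and Fatou's lemma give $\|f\|\ge cs$ for small $s>0$. By Eqs. (10) and (11),
$$D(f^+)+D(-f^-)\le C\mathcal E\big(M(f^+)^2+M(f^-)^2\big).$$
Thus one of $f^+$ and $-f^-$ is non-zero and obeys the required bound. Let $s\to0$ along a sequence on which the choice is the same. ∎

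### 3.4 The centre of the receptive field

We first show that a boundary close to the centre of the arbor is unstable.

**Lemma 4.** There is a constant $z_*>0$, independent of $\varepsilon$, such that $w$ is almost everywhere constant on $\{z<z_*\}$.

*Proof.* Use the planar coordinate $X=x/\sqrt\varepsilon$. In this coordinate,
$$p\,dx=\pi^{-1}e^{-\varepsilon|X|^2}dX,\qquad z\le|X|^2,\qquad |\nabla z|\le2|X|,\qquad \|\nabla^2z\|_{\rm op}\le2.$$
The $j$th derivatives of $G$ are $O(\varepsilon^{j/2})$. Also $p\le1+Ct$ and $\int_0^\infty|\kappa'(z-z')|\,dz'\le\kappa_0(1+z)$. Differentiating Eq. (4) therefore gives, for $|X|\le1$,
$$|\nabla h(0)|\le C\sqrt\varepsilon,\qquad \|\nabla^2h\|_{\rm op}\le2\kappa_0+C|X|^2+C\sqrt\varepsilon.$$

Fix a small $\varrho$ and let $U=\{|X|<\varrho\}$. For small $\varepsilon$ we then have $\|\nabla^2h\|_{\rm op}\le\frac52\kappa_0$ and $e^{-\varepsilon|X|^2}\ge\frac56$ on $U$, and $Q\ge\frac78\kappa_0$ on $U\times U$. Let $U_1=\{|X|<e^{-8}\varrho\}$.

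Any regular level curve $\gamma$ of $h$ in $U$ that meets $U_1$ satisfies
$$\int_\gamma|\nabla h|^{-1}\ge\frac{4\pi}{5\kappa_0}.\tag{14}$$
If $\gamma$ is closed and encloses Euclidean area $\alpha$, the divergence theorem gives $\int_\gamma|\nabla h|\le5\kappa_0\alpha$. Eq. (14) then follows from the Cauchy–Schwarz and isoperimetric inequalities. Otherwise $\gamma$ crosses $U\setminus U_1$, where $|\nabla h|\le3\kappa_0|X|$. The integral is then at least $8/(3\kappa_0)$, which exceeds $4\pi/(5\kappa_0)$.

Suppose that both $\Omega_\pm$ have positive measure in $U_1$. By symmetry we may assume that $g_j\ge0$ in Lemma 3. We claim that, for all small $\sigma>0$,
$$\int_{\Omega_+\cap U\cap\{h-\lambda\le\sigma\}}p\,dx\ge\frac{2\sigma}{3\kappa_0}.$$
This is immediate if $\Omega_+\cap U\cap\{h=\lambda\}$ has positive measure. If it does not, then $h-\lambda$ takes every sufficiently small positive value in $U_1$. The claim then follows from Sard's theorem, Eq. (14) and the coarea formula.

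For small $m$, choose $E\subset\Omega_+\cap U$ with $M(\mathbf 1_E)=m$ on which $h-\lambda$ is as small as possible. The claim gives $\int_E(h-\lambda)p\,dx\le\frac34\kappa_0m^2$. Hence $f=-2\cdot\mathbf 1_E$ satisfies
$$D(f)\le\tfrac32\kappa_0m^2-\tfrac74\kappa_0m^2=-\tfrac14\kappa_0m^2.$$
Take $m=M(g_j)/2$, so that $M(f+g_j)=0$. The supports of $f$ and $g_j$ are separated by at least $c/\varepsilon$ in $z$. Therefore
$$D(f+g_j)\le\big(-\tfrac14\kappa_0+C\varepsilon+Ce^{-c/\varepsilon}\big)m^2<0,$$
which contradicts stability. The lemma follows with $z_*=\frac12e^{-16}\varrho^2$. ∎

From now on we assume, by symmetry, that $w=+1$ on $\{z<z_*\}$. The interaction of the centre with the inhibitory synapses is measured by
$$J=\int_{\Omega_-}\kappa(z)\,dx.$$

**Lemma 5.** $J\le C\mathcal E+o(\varepsilon)$. In particular, $J\le C\varepsilon$.

*Proof.* Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi=1$ for $t\le t_0$ and $\psi=0$ for $t\ge2t_0$. Let $\Phi_s$ be the flow of $\psi(t)\partial_z$. For $|s|<z_*/2$, define $w_s=-1$ on $\Phi_s(\Omega_-)$ and $w_s=1$ elsewhere. Put $f_s=w_s-w$ and $\mathcal D(s)=D(f_s)$.

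*Upper bound for $\mathcal D''(0)$.* Changing variables gives
$$\tfrac12\iint[w_s]K=2\int_{\Omega_+\cap\{z\ge z_*\}}\int_{\Omega_-}K_s+2\int_0^{z_*}\int_{\Omega_-}\bar K_s+b(s),\tag{15}$$
where
$$b(s)=2\int_0^s\int_{\Omega_-}\bar K(z,\Phi_sz')\,\Phi_s'(z')\,dy\,dz.$$
For negative $s$, these expressions use the analytic continuation of $W$.

We estimate $\ddot K$ in the first integral of Eq. (15) in three cases.

- If $t,t'\ge t_0/2$, then Eq. (8) applies.
- If one of $t,t'$ is below $t_0/2$ and the other is at least $t_0$, then $|z-z'|\ge c/\varepsilon$. Hence $|\ddot K|\le C\kappa\le C\varepsilon^2\ell^2\kappa$.
- If $t,t'<t_0$, the flow is a translation, so the factor $\kappa$ does not change. The other factors are smooth in $t$, $t'$ and $\sqrt{tt'}$. The last quantity evolves as $\varepsilon\sqrt{(z+s)(z'+s)}$. Its first derivative has square at most $C\varepsilon^2\ell^2$, and its second derivative is $-\varepsilon(z-z')^2/\big(4(zz')^{3/2}\big)$.

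Since $z,z'\ge z_*$, we have $z'/z\le C\ell$. In all three cases, therefore,
$$|\ddot K|\le C\big(\varepsilon^2\ell^2+\varepsilon\ell^4z'^{-3}\big)\kappa(z-z').$$
In the second integral of Eq. (15), the smoothness of $W$ gives $|\ddot{\bar K}|\le C\varepsilon^2\ell^2\kappa$. Both derivatives vanish unless $\min(t,t')\le2t_0$.

For the remaining term,
$$b''(0)=2\int_{\Omega_-}\big[\partial_z\bar K+2\partial_{z'}(\psi(t')\bar K)\big]_{z=0}\,dy=2\int_{\Omega_-}\big[(2\psi(t')-1)\kappa'(z')W(0,t')+O(\varepsilon)\kappa(z')\big]dy.$$
For $z'\ge z_*$ we have $-\kappa'\ge c\kappa$, so $b''(0)\le-cJ+Ce^{-c/\varepsilon}$.

The term involving $\lambda$ contributes $O(\varepsilon^2)$ to $\mathcal D''(0)$, as in Eq. (9). Collecting these bounds,
$$\mathcal D''(0)\le-cJ+C\mathcal E+C\varepsilon\int_{\Omega_-}z^{-3}dx.\tag{16}$$

*Lower bound for $\mathcal D''(0)$.* We have $M(f_s)=m_1s+O(s^2)$ with $|m_1|\le C$. As before, stability gives $\mathcal D'(0)=0$. If $m_1=0$, it also gives $\mathcal D''(0)\ge0$.

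If $m_1\ne0$, take $s=-M(g_j)/m_1$, so that $M(f_s+g_j)=O(s^2)$. The two supports are again separated by $c/\varepsilon$. Differentiating $\int_{\Omega_-}Q(x,\Phi_sy)p_s(y)\,dy$ in $s$ shows that
$$|\langle f_s,g_j\rangle|\le Ce^{-c/\varepsilon}|s|\,\|g_j\|.$$
Apply Eq. (5) to $f_s+g_j$ and let $j\to\infty$. This gives $\mathcal D''(0)\ge-C\mathcal E$.

*Conclusion.* Split the integral in Eq. (16) at $z=Y:=\frac12\log(1/\varepsilon)$. Since $\kappa(z)\ge e^{-z}/4$, that integral is at most $C(e^YJ+Y^{-2})$. Thus
$$cJ\le C\mathcal E+C\sqrt\varepsilon\,J+C\varepsilon Y^{-2}.$$
The middle term on the right can be absorbed on the left. ∎

### 3.5 The amount of boundary

To improve Lemma 5 to $J=o(\varepsilon)$, we must improve the trivial bound on $P_T$. This is the first step that uses $d>d_c$.

**Lemma 6.** For every fixed $T$, $\varepsilon P_T=o(1)$. Consequently $J=o(\varepsilon)$.

*Proof. Mixed circles are rare.* Take two disjoint compact $t$-intervals in $(0,\infty)$. Let $Z_1$ and $Z_2$ be the corresponding parts of $Z$, and suppose that both have positive measure. Choose twists with disjoint supports whose cut-offs equal 1 on the respective intervals, and denote the perturbations by $f_1$ and $f_2$.

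By Eq. (13) and continuity, for small $m$ we can choose parameters $0<s_i\le Cm/|Z_i|$ such that $M(f_i^+)=M(f_i^-)=m$. Both $f_1^+-f_2^-$ and $f_2^+-f_1^-$ preserve the mean weight. Add their stability inequalities, and use Eqs. (10)–(12) with $n\le C/\varepsilon$. This gives
$$0\le C\varepsilon(s_1^2+s_2^2)-c\varepsilon m^2+Ce^{-c/\varepsilon}m^2.$$
Hence $\min_i|Z_i|\le C$.

Now cut $[0,T]$ into $k$ equal intervals. Apart from the first interval and at most two others, each carries mixed circles of $z$-measure at most a constant $C_k$. Thus
$$\varepsilon\,|Z\cap[0,T/\varepsilon]|\le3T/k+kC_k\varepsilon.$$
Since $k$ is arbitrary,
$$\varepsilon\,|Z\cap[0,T/\varepsilon]|=o(1)\qquad\text{for every }T.\tag{17}$$

*Balance of radial forces.* Almost everywhere on each ray,
$$\partial_z|(h-\lambda)p|=w\,\partial_z\big((h-\lambda)p\big).$$
Integrate this over all $x$. We have $hp=\int Kw\,dy$, and $K$ is symmetric, so
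$$\int w\,\partial_z(hp)\,dx=\tfrac12\iint(1-[w])\,\mathcal SK.$$
Also $\frac12\iint\mathcal SK=-\int K(0,y)\,dy$, and $h(0)\ge\lambda$ by Lemma 4. Therefore
$$-\tfrac12\iint[w]\,\mathcal SK=2\int_{\Omega_-}K(0,y)\,dy+\lambda\Big(1+\int w\,\partial_zp\,dx\Big)=O(\varepsilon),\tag{18}$$
where the last step uses Lemmas 2(b) and 5.

Replacing $K$ by $\bar K$ on the left of Eq. (18) does not change the contribution of a pair of circles unless both are mixed. Direct differentiation gives
$$|\mathcal SK|+|\mathcal S\bar K|\le C\varepsilon\,\kappa(z-z')\big(t^{-1/2}+t'^{-1/2}\big)e^{-(t+t')/2}.$$
The total change is therefore at most $C\int_{\varepsilon Z}t^{-1/2}e^{-t/2}dt$, which is $o(1)$ by Eq. (17). Lemma 1(c) now yields
$$\varepsilon\iint[w]\,\kappa(z-z')\,p(t)\Gamma(t)\,dx\,dy=o(1).$$

Because $d>d_c$, the function $p\Gamma$ is positive everywhere and bounded below on $[0,T]$. Thus $\varepsilon\iint_{t\le T}[w]\kappa=o(1)$. Since $\varepsilon\iint_{t\le T}\ell^4\kappa\le C$, the Cauchy–Schwarz inequality gives $\varepsilon P_T=o(1)$. Hence $\mathcal E=o(\varepsilon)$, and Lemma 5 gives $J=o(\varepsilon)$. ∎

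We can now confine the whole boundary. We have $z_*\le z_-\le T_0/\varepsilon$, and the circle $z=z_-$ contains a point at which $h=\lambda$. Lemma 2(c) gives $\kappa(z_-)\le CJ$. At the same point $h\ge\Lambda(z_-)$, because $w\ge\operatorname{sgn}(z_--z)$. Lemmas 1(d) and 2(b) therefore give
$$c\varepsilon\le\Lambda(z_-)\le\lambda\le\Lambda(z_+)\le C\varepsilon e^{-\varepsilon z_+/2}.$$
Thus, for a constant $T_1\ge T_0$,
$$\kappa(z_-)=o(\varepsilon),\qquad c\varepsilon\le\lambda\le C\varepsilon,\qquad \varepsilon z_+\le T_1.\tag{19}$$

### 3.6 Shape of the receptive field

**Lemma 7.** The receptive field $w$ is circularly symmetric.

*Proof.* We first show that, whenever $|w+f|=1$ and $\|f\|$ is small,
$$D(f)\ge-C\varepsilon\|f\|^2.\tag{20}$$
Choose a shift for which $(\chi p)'\ge0$ on $[0,T_1]$ and $(\chi p)'\ge1$ on $[4t_0,T_0]$. Since $w=-1$ for $t>T_1$,
$$\frac d{d\sigma}M(w_\sigma)\Big|_{\sigma=0}=\varepsilon\int(w+1)(\chi p)'\,dx\ge c.$$
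For $v=w+f$, Eq. (8) then provides $\sigma$ with $|\sigma|\le C\|f\|$ and $M(v_\sigma)=M(w)$. Stability gives $L(v_\sigma)\le L(w)$.

The derivative of $L(w_\sigma)$ vanishes at zero. By Eq. (8), the derivative of $L(v_\sigma)$ at zero is therefore $O(\varepsilon\|f\|)$. Applying Eq. (8) along the flow shows that its second derivative is $O(\varepsilon)$. Hence
$$D(f)\ge L(v_\sigma)-L(v)\ge-C\varepsilon\|f\|^2,$$
which is Eq. (20).

Now let $w_s$ be a small rigid rotation of $w$, and put $f=w_s-w$. By rotational invariance, $D(f)=0$. Every mixed circle has $t\le T_1$, so Eq. (12) holds for this $f$.

By Lemma 2(c), each of the $n$ unit intervals containing a mixed circle contributes at least $c$ to $P_{T_1+1}$, with bounded overlap. Lemma 6 gives $n=o(1/\varepsilon)$. If $f\ne0$, then Eqs. (11), (12) and (20) give $c/n\le C\varepsilon$, which is impossible. Thus $w$ is invariant under all small rotations. ∎

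It remains to exclude additional rings. We now regard $w$ and $h$ as functions of $z$ alone.

**Lemma 8.** $z_-=z_+$.

*Proof.* Suppose that $z_-<z_+$. Both points are zeros of $h-\lambda$. We first show that there is no zero $\zeta\le z_+$ with $z_-<\zeta\le z_-+\varepsilon^{-1/2}$.

Given such a zero, put $N_1=\Omega_-\cap(0,\zeta)$ and $N_2=\Omega_-\cap(\zeta,\infty)$. Then $|N_1|>0$. The function $(\lambda-h)_+p$ vanishes at $z_-$ and at $\zeta$, so
$$\int_{N_1}\partial_z\big((h-\lambda)p\big)\,dz=0.$$
Substitute $hp=\int\bar Kw\,dz'$ and use $\int_0^\infty\partial_{z'}\bar K\,dz'=-\bar K(z,0)$. The contribution of $N_1\times N_1$ cancels by antisymmetry, leaving
$$-\int_{N_1}\int_{\Omega_+}\mathcal S\bar K=\int_{N_1}\int_{N_2}(\partial_{z'}-\partial_z)\bar K+\int_{N_1}\big(\bar K(z,0)-\lambda\,\partial_zp\big).\tag{21}$$

Pairs with $|t-t'|\ge c$ contribute $O(e^{-c/\varepsilon})|N_1|$ to either double integral. We estimate the other contributions as follows.

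On the left, the integrand $-\mathcal S\bar K$ is at least $c\varepsilon\kappa$ by Lemma 1(c). Keeping only $z'\in(z_--1,z_-)$ gives the lower bound $c\varepsilon\int_{N_1}\kappa(z-z_-)\,dz$.

In the double integral on the right we have $z<z'$, and
$$(\partial_{z'}-\partial_z)\bar K=2\kappa'(z'-z)W+\varepsilon\kappa(z'-z)(\partial_2-\partial_1)W.$$
The symmetry of $W$ gives $|(\partial_2-\partial_1)W|\le C\min(1,z'-z)$. Lemma 1(a) gives $-\kappa'(z'-z)\ge\frac12\min(1,z'-z)\,\kappa(z'-z)$. This integrand is therefore non-positive.

Finally, Eq. (19) and Lemma 1(a) give
$$\bar K(z,0)\le C\kappa(z)\le o(\varepsilon)\,\kappa(z-z_-),\qquad |\lambda\,\partial_zp|\le C\varepsilon^2.$$
Eq. (21) thus implies
$$\int_{N_1}\kappa(z-z_-)\,dz\le C\varepsilon|N_1|.$$
If $\zeta\le z_-+C_1$, the left side is at least $c|N_1|$, which is a contradiction. If $\zeta>z_-+C_1$, the left side is at least $c$ by Lemma 2(c), while the right side is at most $C\sqrt\varepsilon$. This is again a contradiction.

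Consequently the first zero $\zeta$ beyond $z_-$ satisfies $z_-+\varepsilon^{-1/2}<\zeta\le z_+$, and $w=-1$ on $(z_-,\zeta)$. Compare $w$ with the OFF-centre cell whose boundary is at $\zeta$. Using Lemma 1(d),
$$\lambda=h(\zeta)\le-\Lambda(\zeta)+C\kappa(\varepsilon^{-1/2})<0.$$
This contradicts Eq. (19). ∎

Every stable receptive field is therefore centre–surround.

### 3.7 On-centre size and three-zone cells

The following criterion, proved in Appendix B, supplies the converse. It holds for every $d>0$ and $k_2\le-\delta$.

**Lemma 9.** Let $w$ be circularly symmetric and $\pm1$-valued, with $w=-1$ at infinity. Suppose it changes sign at one or two points $z_i=t_i/\varepsilon$, where the $t_i$ are bounded, and are bounded away from zero and from each other. Assume that $h(z_i)=\lambda\ge c\varepsilon$ for each $i$, and that for all real $\xi_i$,
$$|k_2|\Big(\sum_i\xi_i\Big)^2-\sum_i\frac{\Lambda'(z_i)}{2p(t_i)}\,\xi_i^2\ \ge\ c\varepsilon^2\sum_i\xi_i^2.\tag{22}$$
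Then, for small $\varepsilon$, $w$ is stable and $H$ falls off at least quadratically near $w$.

*Proof of the Theorem, part (a).* For an ON-centre cell with boundary at $z$, the condition $h(z)=\lambda$ reads
$$|k_2|\big(1-2e^{-u}-w_0\big)=\varepsilon\Lambda(z).\tag{23}$$
By Lemma 2(b), the boundary of a stable cell lies in a fixed compact interval of positive $t$. We take this interval large enough to contain the zero of the left side in its interior, for every $w_0$ allowed by Eq. (3).

On this interval, the left side of Eq. (23) has $t$-derivative at least $c|k_2|$. The right side and its $t$-derivative are $O(\varepsilon^2)$. There is therefore exactly one solution, and it satisfies
$$u=\log\frac2{1-w_0}+O(\varepsilon^2).$$
At this solution $\lambda=\Lambda(z)\ge c\varepsilon$, because $\Gamma>0$. Eq. (22) holds because $\Lambda'=O(\varepsilon^2)$. Lemma 9 shows that the cell is stable.

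The OFF-centre cell follows by symmetry, and Lemmas 7 and 8 exclude every other state. ∎

*Proof of the Theorem, part (b).* Put $S=\Gamma'/p$. Since $d<d_c$, there are $0<t_a<t_b$ with $\Gamma(t_a)<0<\Gamma(t_b)$.

As $t\to\infty$ we have $\Gamma\to0$. We also have $e^u\Gamma\to+\infty$, by Eq. (6) and the bound $\bar G(t,t)\ge c/\sqrt u$. Since $\Gamma(t)=-\int_t^\infty Sp$ and $\int_t^\infty p=e^{-u}$, it follows that $\liminf_{t\to\infty}S=-\infty$.

Choose $t_2>t_b$ with
$$0<\Gamma(t_2)<|\Gamma(t_a)|,\qquad S(t_2)<-\max_{[t_a,t_b]}|S|.$$
Then choose $t_1\in(t_a,t_b)$ with $\Gamma(t_1)=-\Gamma(t_2)$. By construction, $S(t_1)+S(t_2)<0$.

Consider an excitatory annulus with boundaries near $t_1$ and $t_2$. Up to exponentially small errors, $h(z_1)=-\Lambda(z_1)$ and $h(z_2)=\Lambda(z_2)$. The conditions $h(z_1)=h(z_2)=\lambda$ therefore take the form
$$\Gamma(t_1)+\Gamma(t_2)=O(\varepsilon),\qquad 2\big(e^{-u(t_1)}-e^{-u(t_2)}\big)-1=w_0+O(\varepsilon^2),$$
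with continuous error terms.

At the chosen point, the left sides have Jacobian $2p(t_1)p(t_2)\big(S(t_1)+S(t_2)\big)\ne0$. Brouwer degree then gives a nearby solution for all small $\varepsilon$ and all $w_0$ in an open interval.

At this solution $\lambda\ge c\varepsilon$, because $\Gamma(t_2)>0$. The form in Eq. (22) equals
$$|k_2|(\xi_1+\xi_2)^2-\tfrac12c_\kappa\varepsilon^2\big(S(t_1)\xi_1^2+S(t_2)\xi_2^2\big)+O(\varepsilon^3)|\xi|^2.$$
Since $S(t_1)+S(t_2)<0$ and $|k_2|\ge\delta$, it is at least $c\varepsilon^2|\xi|^2$ for small $\varepsilon$. Lemma 9 applies. ∎

### 3.8 Networks with finitely many synapses

*Proof of the Corollary.* Every subsequence has a further subsequence along which $N^{-1}\sum_iw_i^N\delta_{x_i}$ converges weakly to $w\mu$, for some $|w|\le1$.

Let $|v|\le1$ and $\int|v-w|\,d\mu<\eta$. We can write
$$v=w+a(1-w)-b(1+w),\qquad 0\le a,b\le1,\qquad ab=0.$$
Approximate $a$ and $b$ in $L^1(\mu)$ by continuous functions with values in $[0,1]$, and apply the same formula to $w^N$. The resulting weights respect the bounds. For a close enough approximation and large $N$, they differ from $w^N$ by less than $\eta$ in mean absolute value.

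Since $Q$ is bounded and continuous, passing to the limit gives $H(v)\le H(w)$. Thus $w$ is stable, so it is $w^{\rm on}$ or $w^{\rm off}$. These functions are $\pm1$-valued and continuous off a circle. Therefore
$$\frac1N\sum_i|w_i^N-w(x_i)|=1-\frac1N\sum_iw_i^Nw(x_i)\longrightarrow0.\qquad∎$$

## 4 Discussion

Davey et al. (2018a) proposed that delay makes spatial opponent cells less sensitive to the homeostatic constants. For strong delay and $d>d_c$, the Theorem establishes this for the shape of the cell itself. Bi-lobed, eccentric and multi-ringed receptive fields are all unstable throughout the range in Eq. (3). Up to an error of order $\varepsilon^2$, the size of the centre relative to the arbor depends only on $k_1/k_2$.

Delay also frees the polarity of the cell from the sign of the bias. Without delay, strong homeostasis permits a stable centre only of the sign favoured by $k_1$. In the regime of part (a), a single learning rule with a single set of constants supports both ON-centre and OFF-centre cells, even when excitation and inhibition are balanced.

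The ratio of inter-laminar to radial delay acquires a precise structural role. Up to a positive factor, $\Gamma$ is the outward force on a circular boundary. It is positive at every radius when $d>d_c$. When $d<d_c$, it points inwards at some radii, which allows two boundaries to hold each other in a stable annulus. The connection radius of Linsker's model is small compared with the distance between layers, which places it above the threshold.

The results have several restrictions:

- They take the covariance in Eq. (1) as given, including its averaged treatment of the delays into layer $B$, and they require symmetric weight bounds.
- We have not calculated $\varepsilon_0$. Millisecond PSPs combined with sub-millisecond delays, as in the numerical examples of Davey et al. (2018a), give $\varepsilon$ of order one or more. The Theorem concerns slower conduction or wider arbors.
- We classify stable states, but do not determine which is reached from given initial weights.
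- The case $d=d_c$, a full classification for $d<d_c$, and the transition at intermediate delay remain open.

## Appendix

### A Estimates for the covariance

Let $e_\vartheta(z)=e^{-|z|/\vartheta}/(2\vartheta)$. Then $\kappa=e_1*e_\vartheta$. Hence $\kappa$ is log-concave, has unit integral and has a positive Fourier transform. Moreover,
$$\kappa''=\kappa-e_\vartheta,\qquad \kappa_0=\frac1{2(1+\vartheta)},\qquad c_\kappa=\frac{1+\vartheta+\vartheta^2}{1+\vartheta}.$$
For $z>0$,
$$-\frac{\kappa(z)}{\kappa'(z)}=1+\frac{1-\vartheta}{e^{z(1-\vartheta)/\vartheta}-1}\in\Big[1,\,1+\frac1z\Big].$$
It follows that $e^{-z}\le\kappa(z)/\kappa_0\le(1+z)e^{-z}$. Also
$$ze_\vartheta(z)\le\tfrac12(1+z)e^{-z}\le2(1+z)\kappa(z).$$
Log-concavity gives $\kappa_0\kappa(z+z')\le\kappa(z)\kappa(z')$. This proves Lemma 1(a).

The power series of $I_0$ shows that each derivative of $\bar G$ is bounded by a polynomial in $(t,t')$ times $e^{-\beta(|x|-|y|)^2}$. The Gaussian factor allows powers of $t$ to be bounded by powers of $1+t'$, which are absorbed by $p(t')$. This proves part (b).

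Since $W$ is symmetric, $(\partial_1+\partial_2)W(t,t)=-2p(t)\Gamma(t)$. Part (c) then follows from part (b).

For part (d), write
$$\Lambda(z)=\int_0^z\kappa(s)\big[F(t,t-\varepsilon s)-F(t,t+\varepsilon s)\big]ds-\int_z^\infty\kappa(s)F(t,t+\varepsilon s)\,ds.$$
Dropping the last integral and using part (b) gives the upper bound. Taylor expansion of this formula and of its $z$-derivative gives the two expansions. The remainders use $\int_z^\infty\kappa\le C\kappa(z)$ and $\int_z^\infty s\kappa(s)\,ds\le C(1+z)\kappa(z)$.

Finally, we evaluate Eq. (7) for $\beta\le2$. Put $A=I_1/I_0$. For $s>0$,
$$A'(s)=1-\frac{A(s)}s-A(s)^2\le2\big(1-A(s)\big).$$
Therefore
$$\frac d{du}\,\frac1{2\Theta}=\frac{\beta^2A'}{\Theta^2}\le\frac{2\beta(\Theta-1)}{\Theta^2}\le\frac\beta2.$$
For $\beta\le2$, the maximum in Eq. (7) is thus attained at $u=0$, where $\Theta=1+\beta$.

### B Stability of concentric receptive fields

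We prove Lemma 9. Extend $w$ by zero to $z<0$. For bounded $t$,
$$h=F(t,t)\,(\kappa*w)+O(\varepsilon),\qquad h'=F(t,t)\,(\kappa*w)'+O(\varepsilon).$$
Hence, for $t\le\max_it_i+1$,
$$w(h-\lambda)\ge c\min\big(1,\min_i|z-z_i|\big).$$
Beyond this range $h\le Ce^{-c/\varepsilon}$, so $w(h-\lambda)\ge c\varepsilon$.

Let $p_i=p(t_i)$, and let $\bar Q_i$ be the mean of $Q$ over pairs of points on the $i$th boundary. Differentiating $\Lambda$ gives
$$\frac{|h'(z_i)|}{2p_i}=\bar Q_i-\frac{\Lambda'(z_i)}{2p_i}+O(e^{-c/\varepsilon}).$$

For functions $\phi_i(\theta)$, with all angular integrals normalised, define
$$\mathcal F(\phi)=\sum_i\frac{|h'(z_i)|}{2p_i}\int\phi_i^2-\sum_{i,j}\iint Q(z_i,\theta;z_j,\theta')\,\phi_i(\theta)\phi_j(\theta')+|k_2|\Big(\sum_i\int\phi_i\Big)^2.$$
Constant functions and functions of mean zero decouple in $\mathcal F$. The terms with $i\ne j$ are exponentially small. On constants, $\mathcal F$ agrees with the form in Eq. (22) up to exponentially small errors. On functions of mean zero, the operator with kernel $Q(z_i,\theta;z_i,\theta')$ has norm at most $\bar Q_i$ minus the minimum of that kernel. This is at most $\bar Q_i-c$. Thus $\mathcal F$ is coercive in $L^2$.

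Now fix all parameters, and allow constants to depend on them. Let $|w+f|\le1$, so that $wf\le0$ and $|f|\le2$. For small $\varrho$, put
$$\phi_i(\theta)=\int_{|z-z_i|<\varrho}fp\,dz,\qquad a_i(\theta)=\int_{|z-z_i|<\varrho}|f|p\,dz.$$
Let $f_0$ be the part of $f$ outside these collars. On each side of $z_i$, the integral of $|h-\lambda|\,|f|\,p$ is smallest when the perturbation is packed against the boundary. Hence
$$-\int(h-\lambda)fp\,dx\ge(1-C\varrho)\sum_i\frac{|h'(z_i)|}{4p_i}\int\max\big(\phi_i^2,\tfrac12a_i^2\big)+c_\varrho\|f_0\|.$$

Replacing $z$ by $z_i$ in $Q$ on each collar changes $\langle f,f\rangle$ by at most $C\varrho\sum_i\int a_i^2$. All quadratic terms involving $f_0$ are $O(\|f\|\,\|f_0\|)$. For $\alpha\in(0,1)$, use
$$\max\big(\phi_i^2,\tfrac12a_i^2\big)\ge(1-\alpha)\phi_i^2+\tfrac12\alpha a_i^2.$$
The bracket in Eq. (5) is then at least
$$\tfrac12\mathcal F(\phi)-C\alpha\sum_i\int\phi_i^2+(c\alpha-C\varrho)\sum_i\int a_i^2+\big(c_\varrho-C\|f\|\big)\|f_0\|.$$
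Choose $\alpha$, then $\varrho$, and then $\|f\|$ sufficiently small. The result is at least $c\|f\|^2$. ∎

### C The network without delay

We prove the Proposition. By symmetry, it suffices to consider a stable ON-centre cell $w=\operatorname{sgn}(R-|x|)$. Let $\rho$ be the density of $\mu$, and let $e_1$ be a unit vector. Put
$$h_0(x)=\int G(x,y)w(y)\,d\mu(y),\qquad G_1=\int_0^{2\pi}e^{-2\beta R^2(1-\cos\theta)}\cos\theta\,d\theta.$$
The right side of Eq. (2) vanishes on $|x|=R$. Translating the disc by $se_1$ changes $\bar w$ by $O(s^2)$, and changes $H$ by
$$\pi\kappa_0R\rho(R)\big[h_0'(R)+2R\rho(R)G_1\big]s^2+o(s^2).$$
Moving the derivative in $h_0'$ onto $w\rho$ shows that the bracket equals
$$-2\int G(Re_1,y)\,y_1w(y)\,d\mu(y)=4\int_0^\infty\operatorname{sgn}(r-R)\,\omega(r)\,dr,$$
where
$$\omega(r)=r^2e^{-r^2-\beta(r-R)^2}\,e^{-2\beta Rr}I_1(2\beta Rr).$$

The function
$$\sqrt s\,e^{-s}I_1(s)=\frac1\pi\int_0^{2s}e^{-v}\sqrt{v(2-v/s)}\,dv$$
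is increasing in $s$. For $0<b<R$, therefore,
$$\frac{\omega(R+b)}{\omega(R-b)}\ge\Big(\frac{R+b}{R-b}\Big)^{3/2}e^{-4Rb}>e^{3b/R-4Rb}.$$
If $R^2\le3/4$, this ratio exceeds 1. The bracket is then positive, which contradicts stability.

A stable ON-centre cell must thus have $\bar w>1-2e^{-3/4}>1/20$. Equilibrium on its boundary gives $|k_2|\,|\bar w-w_0|\le\kappa_0\le\frac12$. For $k_2\le-10$, these two inequalities force $w_0>0$. Likewise, a stable OFF-centre cell forces $w_0<0$. ∎
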